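# A saddle point theorem without convexity under Gaussian linear perturbations, and some related results

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Ricceri obtains saddle points of non-convex functions from the roundness of a small Hilbert ball. We show that a Gaussian linear perturbation can play the same role on sets of any shape. Let $X,Y$ be compact subsets of Hilbert spaces on which two independent white noises $\xi,\eta$ are continuous (in finite dimension, any compact sets), and let $w(X),w(Y)$ be their Gaussian widths. Let $J(x,y)$ be lower semicontinuous in $x$ and upper semicontinuous in $y$, with mixed differences bounded by $L\|x-x'\|\|y-y'\|$ on the convex hulls. Then $J(x,y)+\xi(x)+\eta(y)$ has a strict saddle point in $X\times Y$ with probability at least
$$1-3L^2w(X)w(Y).$$
No convexity or connectedness is assumed, and the constant $3$ cannot be replaced by one smaller than $1$. The method also gives similar estimates for Ky Fan's inequality, when the circulation is bounded by a multiple of the area, and for pure Nash equilibria of smooth games close to potential ones. Finally, Ricceri's local results on variational inequalities and best approximation hold for small copies of any compact set in $\mathbf R^n$, for almost every value of the operator at the origin and for radii in a set of density one.

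&nbsp;

Throughout, all Hilbert spaces are real. A *white noise* on a Hilbert space $H$ is a centered Gaussian process $\xi$ with $\mathbf E\,\xi(x)\xi(y)=\langle x,y\rangle$. On $\mathbf R^n$, this means $\xi(x)=\langle g,x\rangle$, where $g$ has the standard Gaussian law $\gamma$. A non-empty compact set $K\subset H$ is a *GC-set* ([6]) if $\xi$ has a version with continuous paths on $K$. We always use such a version, and set
$$w(K)=\mathbf E\max_{x\in K}\xi(x).$$
This number, the Gaussian width of $K$, is finite and invariant under translations. Every non-empty compact subset of $\mathbf R^n$ is a GC-set.

In [16], Ricceri proved that a function $J(x,y)$, concave in $y$, has a saddle point when $x$ runs over a small Hilbert ball. The main assumptions are that $J'_x(\cdot,y)$ is Lipschitzian and $J'_x(0,y)$ is bounded away from zero, uniformly in $y$. The curvature of the sphere takes the place of convexity in $x$. It is natural to ask what remains if both the ball and the concavity are given up. Our main result is the following answer.

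**THEOREM 1.** - *Let $X,Y$ be GC-sets in two Hilbert spaces, let $\xi,\eta$ be independent white noises on these spaces, and let $J:\operatorname{conv}(X)\times\operatorname{conv}(Y)\to\mathbf R$ satisfy the following conditions:*

$(a_1)$ *$J(\cdot,y)$ is lower semicontinuous on $X$ for each $y\in Y$, and $J(x,\cdot)$ is upper semicontinuous on $Y$ for each $x\in X$;*

$(a_2)$ *there is $L\ge0$ such that, for all $x,x'\in\operatorname{conv}(X)$ and $y,y'\in\operatorname{conv}(Y)$,*
$$|J(x,y)-J(x',y)-J(x,y')+J(x',y')|\le L\|x-x'\|\,\|y-y'\|.$$

*Set $\tilde J(x,y)=J(x,y)+\xi(x)+\eta(y)$. Then, with probability at least $1-3L^2w(X)w(Y)$, there exist $x^*\in X$ and $y^*\in Y$ such that*
$$\tilde J(x^*,y)<\tilde J(x^*,y^*)<\tilde J(x,y^*)$$
*for all $x\in X\setminus\{x^*\}$, $y\in Y\setminus\{y^*\}$.*

Notice that $(a_2)$ is unaffected by adding to $J$ a function of $x$ alone or of $y$ alone. So there is no restriction on how far $J$ is from being convex-concave.

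The proof rests on three propositions. The first replaces the problem by a monotone one, and shows that a solution of the new problem can fail to solve the old one only where the solution map rotates fast. The second shows that this is rare. The third removes the restriction to finite sets.

For a square matrix $N$ and a continuous vector field $\Phi$, set
$$N^a=\tfrac12(N-N^\top),\qquad \sigma(N)=\tfrac12\left((\operatorname{tr}N)^2-\operatorname{tr}(N^2)\right),$$
$$I_\Phi(x,y)=\int_0^1\langle\Phi(x+t(y-x)),y-x\rangle\,dt.$$

We shall use Mignot's theorem ([11]; see also [1]). It says that, if $Z$ is a monotone multifunction from $\mathbf R^n$ to $\mathbf R^n$ with non-empty values, then for almost every $g$ the set $Z(g)$ is a singleton $\{z\}$ and there is a matrix $Z'(g)$ such that
$$\sup_{z'\in Z(g+v)}\|z'-z-Z'(g)v\|=o(\|v\|).$$
We call such a point $g$ *regular*. For $N=Z'(g)$, the matrix $N+N^\top$ is positive semidefinite. Hence
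$$\langle Nv,v\rangle=0\quad\Longrightarrow\quad (N+N^\top)v=0.\tag{1}$$

**PROPOSITION 1.** - *Let $K\subset\mathbf R^n$ be finite and non-empty, let $\varphi:K\to\mathbf R$, and let $\Phi$ be a $C^1$ vector field in a neighbourhood of $C=\operatorname{conv}(K)$. Then there is a monotone multifunction $Z$ on $\mathbf R^n$, with non-empty values contained in $C$, such that at each regular point $g$, with $Z(g)=\{z\}$, at least one of the following holds:*

$(i)$ *$z\in K$ and $\varphi(x)-\varphi(z)+I_\Phi(z,x)\ge\langle g,x-z\rangle$ for all $x\in K$;*

$(ii)$ *the matrix $Z'(g)^a\,\Phi'(z)^a$ has the eigenvalue $1$.*

PROOF. Call a lower semicontinuous function $\theta:C\to\mathbf R$ *admissible* if, for all $x,y\in C$, the function
$$t\mapsto\theta(x+t(y-x))+I_\Phi(x,x+t(y-x))\tag{2}$$
is convex in $[0,1]$. Since $I_\Phi$ is additive along lines, this is a local property.

Let $M=\max_C\|\Phi'\|$. The functions $\frac M2\|x\|^2+\text{const}$ are admissible. Moreover, $\theta+\frac M2\|\cdot\|^2$ is convex whenever $\theta$ is admissible. So the admissible functions not exceeding $\varphi$ on $K$ form a non-empty family which is uniformly bounded above on $C$. Its pointwise supremum belongs to the family. From now on, $\theta$ denotes this supremum.

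Let $u=\theta+\frac M2\|\cdot\|^2$ on $C$ and $u=+\infty$ elsewhere. Then $u$ is proper, convex and lower semicontinuous. Set $\Psi(x)=\Phi(x)-Mx$ and
$$Z(g)=\{z\in C: g-\Psi(z)\in\partial u(z)\}.$$
This set is non-empty, by Brouwer's theorem applied to the map $z\mapsto(\mathrm{Id}+\partial u)^{-1}(z+g-\Psi(z))$ of $C$ into itself.

Let $z\in Z(g)$ and $x\in C$. The convex function (2) associated with the segment from $z$ to $x$ has right derivative at least $\langle g,x-z\rangle$ at $0$. Therefore
$$\Delta(x):=\theta(x)-\theta(z)+I_\Phi(z,x)-\langle g,x-z\rangle\ge0.\tag{3}$$
Adding two such inequalities and using the antisymmetry of $I_\Phi$, we see that $Z$ is monotone.

Now fix a regular point $g$, with $Z(g)=\{z\}$. We distinguish two cases.

Assume first that there is $c>0$ such that $\Delta(x)\ge2c\|x-z\|^2$ for all $x\in C$ near $z$. We claim that $z\in K$ and $\theta(z)=\varphi(z)$, so that $(i)$ follows from (3). Set
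$$q(x)=\theta(z)+\langle g-\Phi(z),x-z\rangle-\tfrac12\langle\Phi'(z)(x-z),x-z\rangle+c\|x-z\|^2.$$
Let $U$ be an open ball centered at $z$, of radius $\delta$ so small that $U\cap K\subseteq\{z\}$ and, for $x\in U\cap C$,
$$\|\Phi'(x)-\Phi'(z)\|\le2c,\qquad \theta(x)-q(x)\ge\tfrac c2\|x-z\|^2.$$
By the first inequality, $q$ has the convexity property (2) on all segments in $U\cap C$. For $0<\epsilon<c\delta^2/8$, define $\tilde\theta=\max\{\theta,q+\epsilon\}$ on $U\cap C$ and $\tilde\theta=\theta$ on $C\setminus U$. By the second inequality, $\tilde\theta(x)=\theta(x)$ when $\|x-z\|\ge\delta/2$. Hence $\tilde\theta$ is admissible. If the claim were false, then for small $\epsilon$ we would have $\tilde\theta\le\varphi$ on $K$. Since $\tilde\theta(z)>\theta(z)$, this contradicts the maximality of $\theta$.

In the remaining case, there are points $x_k=z+t_ke_k\in C$, with $t_k\to0^+$, $\|e_k\|=1$ and $e_k\to e$, such that $\Delta(x_k)/t_k^2\to0$. We prove $(ii)$. Set
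$$N=Z'(g),\qquad A=\Psi'(z),\qquad B=A^a=\Phi'(z)^a,\qquad R=\mathrm{Id}-AN,$$
and $p_0=g-\Psi(z)$. By Taylor's formula,
$$\Delta(x_k)=u(x_k)-u(z)-\langle p_0,x_k-z\rangle+\tfrac12t_k^2\langle Ae,e\rangle+o(t_k^2).\tag{4}$$

Fix $v\in\mathbf R^n$ and $m\in\mathbf N$. For $0\le i\le m$, choose $z_i\in Z(g+\frac im t_kv)$ and set $p_i=g+\frac im t_kv-\Psi(z_i)$. Then $p_i\in\partial u(z_i)$ and, as $k\to\infty$,
$$z_i=z+\tfrac im t_kNv+o(t_k),\qquad p_i=p_0+\tfrac im t_kRv+o(t_k).$$
With $z_{m+1}=x_k$, the subgradient inequalities give
$$\begin{aligned}u(x_k)-u(z)-\langle p_0,x_k-z\rangle&\ge\sum_{i=0}^m\langle p_i-p_0,z_{i+1}-z_i\rangle\\&=t_k^2\left(\frac{m-1}{2m}\langle Rv,Nv\rangle+\langle Rv,e-Nv\rangle\right)+o(t_k^2).\end{aligned}$$
Insert this in (4), divide by $t_k^2$, and let first $k$ and then $m$ tend to infinity. We obtain
$$Q(v):=\langle Rv,e\rangle-\tfrac12\langle Rv,Nv\rangle+\tfrac12\langle Ae,e\rangle\le0$$
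for all $v\in\mathbf R^n$. By the definition of $R$,
$$Q(v)=\langle v-BNv,e\rangle-\tfrac12\langle Nv,v\rangle+\tfrac12\langle A(e-Nv),e-Nv\rangle.$$

On $\ker N$ we have $Q(v)=\langle v,e\rangle+\text{const}$, so $e$ is orthogonal to $\ker N$. By (1), $\ker N=\ker N^\top$. Hence $e=Nv_0$ for some $v_0$, and
$$Q(v_0)=\tfrac12\langle Nv_0,v_0\rangle\ge0.$$
Thus $Q(v_0)=0$. Consequently, $v_0$ is a global maximum of $Q$ and, by (1), $(N+N^\top)v_0=0$. The equation $\nabla Q(v_0)=0$ now reads
$$N^\top Be=-e.$$
It follows that $\langle N^\top Be,Be\rangle=-\langle e,Be\rangle=0$. By (1) again, $NBe=e$. Therefore $N^aBe=e$, which is $(ii)$. △

**PROPOSITION 2.** - *Let $K,C,\varphi,\Phi$ be as in Proposition 1, assume that $\|\Phi'(x)^a\|\le L$ on $C$, and let $\lambda\ge0$. Then the set of all $g\in\mathbf R^n$ for which some $z\in K$ satisfies*
$$\varphi(x)-\varphi(z)+I_\Phi(z,x)\ge\langle g,x-z\rangle+\lambda\|x-z\|^2\quad\text{for all }x\in K\tag{5}$$
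*has $\gamma$-measure at least $1-2\lambda w(K)-L^2w(K)^2$.*

*If $K=X\times Y\subset\mathbf R^{n_1}\times\mathbf R^{n_2}$ and the two diagonal blocks of $\Phi'(x)^a$ vanish on $C$, then $w(K)^2$ can be replaced by $3w(X)w(Y)$.*

PROOF. We begin with an integral inequality. Let $V=(V_1,V_2)$ be a smooth monotone map of $\mathbf R^{n_1}\times\mathbf R^{n_2}$ into a compact set $C_1\times C_2$, with bounded derivatives of each order. Denote the blocks of $V'$ by $N_{ij}$. For $g=(g_1,g_2)$, set
$$T_i=\operatorname{tr}N_{ii},\qquad a_i=\langle g_i,V_i(g)\rangle,\qquad h_i=\max_{x\in C_i}\langle g_i,x\rangle.$$
Thus $T_i\ge0$ and $a_i\le h_i$.

For vector fields $P,P_1$, write $\delta P=\langle g,P\rangle-\operatorname{div}P$. Two Gaussian integrations by parts give the standard identity
$$\mathbf E[\delta P\,\delta P_1]=\mathbf E[\langle P,P_1\rangle+\operatorname{tr}(P'P_1')].$$
For $P=(V_1,0)$ and $P_1=(0,V_2)$, it becomes
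$$\mathbf E[(a_1-T_1)(a_2-T_2)]=\mathbf E\operatorname{tr}(N_{12}N_{21}).$$
Since $h_1$ does not depend on $g_2$, an integration by parts in $g_2$ gives $\mathbf E[h_1T_2]=\mathbf E[h_1a_2]$. Likewise, $\mathbf E[h_2T_1]=\mathbf E[h_2a_1]$. Hence
$$\begin{aligned}\mathbf E[T_1T_2-\operatorname{tr}(N_{12}N_{21})]&=\mathbf E[a_1T_2+a_2T_1-a_1a_2]\\&\le\mathbf E[h_1a_2+h_2a_1-a_1a_2]\\&=\mathbf E[h_1h_2-(h_1-a_1)(h_2-a_2)]\le w(C_1)w(C_2).\end{aligned}\tag{6}$$

Next, let $V:\mathbf R^n\to C$ be smooth and monotone, with bounded derivatives. Apply (6) to the monotone map whose two components are both equal to $V((g_1+g_2)/\sqrt2)$. This yields
$$\mathbf E\,\sigma(V')\le w(C)^2.\tag{7}$$

Return to the product case. For $s>0$, let $D$ be the block diagonal matrix with blocks $s^{1/2}\mathrm{Id}$ and $s^{-1/2}\mathrm{Id}$. Then
$$\sigma(DV'D)=s^2\sigma(N_{11})+T_1T_2-\operatorname{tr}(N_{12}N_{21})+s^{-2}\sigma(N_{22}).$$
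Using (6), and (7) in each variable separately, we get
$$\mathbf E\,\sigma(DV'D)\le s^2w(C_1)^2+w(C_1)w(C_2)+s^{-2}w(C_2)^2.\tag{8}$$

If $N+N^\top$ is positive semidefinite, then
$$\sigma(N)=\sigma\left(\tfrac12(N+N^\top)\right)+\tfrac12\operatorname{tr}\left((N^a)^\top N^a\right)\ge\|N^a\|^2,\tag{9}$$
because the non-zero singular values of an antisymmetric matrix occur in pairs. In particular, the integrands in (7) and (8) are non-negative.

Now translate $K$ so that $0\in K$, and let $Z$ be given by Proposition 1 for the function $\varphi-\lambda\|\cdot\|^2$. The mollifications of $Z$ are smooth and monotone, take values in $C$, and have bounded derivatives. Their first derivatives converge to $Z'(g)$ at each regular point. By Fatou's lemma, (7) holds for $Z'$, and so does (8) in the product case.

Where $(ii)$ holds, we have $L\|Z'(g)^a\|\ge1$, and hence $L^2\sigma(Z'(g))\ge1$ by (9). By (7), the set of such points has measure at most $L^2w(K)^2$.

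In the product case, the matrix $B=\Phi'(z)^a$ satisfies $D^{-1}BD^{-1}=B$. So $(DZ'(g)D)^aB$ is similar to $Z'(g)^aB$, and $(ii)$ implies $L^2\sigma(DZ'(g)D)\ge1$. Using (8) and taking the infimum over $s$, we get the bound $3L^2w(X)w(Y)$.

Finally, for $z\in K$, let $G_z$ be the set of regular points $g$ at which $Z(g)=\{z\}$ and $(i)$ holds. Since
$$\|x\|^2-\|z\|^2=2\langle z,x-z\rangle+\|x-z\|^2,$$
every point of $G_z+2\lambda z$ satisfies (5). By the monotonicity of $Z$, the sets $G_z+tz$ $(z\in K)$ are pairwise disjoint for each $t\ge0$. As $0\in K$, it follows that
$$\frac d{dt}\sum_{z\in K}\gamma(G_z+tz)=-\sum_{z\in K}\int_{G_z+tz}\langle g,z\rangle\,d\gamma(g)\ge-\int\max_{z\in K}\langle g,z\rangle\,d\gamma(g)=-w(K).$$
Integrating over $[0,2\lambda]$ gives the conclusion. △

**PROPOSITION 3.** - *Let $K$ be a non-empty compact metric space, let $\varphi:K\to\mathbf R$ be lower semicontinuous, let $F:K\times K\to\mathbf R$ be continuous, and let $\zeta$ be a random continuous function on $K$. Set*
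$$\Gamma(z,x)=\varphi(x)-\varphi(z)+F(z,x)+\zeta(x)-\zeta(z).$$
*Assume that, for each finite $S\subseteq K$ and each $\epsilon>0$, with probability at least $\beta$ there is $z\in K$ such that $\Gamma(z,\cdot)\ge-\epsilon$ on $S$. Then, with probability at least $\beta$, there is $z\in K$ such that $\Gamma(z,\cdot)\ge0$ on $K$.*

PROOF. Choose a sequence $(x_i)$ such that the points $(x_i,\varphi(x_i))$ are dense in the graph of $\varphi$. The sets
$$K_m=\{z\in K:\Gamma(z,x_i)\ge-1/m\ \text{ for }i\le m\}$$
are compact and decreasing. The events $\{K_m\ne\emptyset\}$ are measurable, since $\max_z\min_{i\le m}\Gamma(z,x_i)$ depends continuously on $\zeta$. They decrease, so their intersection has probability at least $\beta$. On it, there is $z\in\bigcap_mK_m$. By the choice of $(x_i)$, this point has the required property. △

PROOF OF THEOREM 1. Fix $x_0\in X$, $y_0\in Y$ and $\lambda>0$. Set
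$$j(x,y)=J(x,y)-J(x,y_0)-J(x_0,y)+J(x_0,y_0).$$
The function $j$ satisfies $(a_2)$ and is Lipschitzian on $\operatorname{conv}(X)\times\operatorname{conv}(Y)$. We apply Proposition 3 with $K=X\times Y$ and
$$\varphi(x,y)=J(x,y_0)-J(x_0,y),\qquad\zeta(x,y)=\xi(x)-\eta(y),$$
$$F((x^*,y^*),(x,y))=j(x,y^*)-j(x^*,y)-\lambda\left(\|x-x^*\|^2+\|y-y^*\|^2\right).$$

To check its assumption, it is enough to consider finite sets $S=X_0\times Y_0$. Identify the affine hulls of $X_0$ and $Y_0$ with Euclidean spaces. Let $\rho$ be a smooth probability density supported in the interior of $C=\operatorname{conv}(S)$ and, for $0<\tau<1$, set
$$j_\tau(z)=\int j((1-\tau)z+\tau b)\rho(b)\,db.$$
This function is smooth near $C$, satisfies $(a_2)$, and converges to $j$ uniformly on $C$ as $\tau\to0$.

Let $\Phi=(\nabla_xj_\tau,-\nabla_yj_\tau)$. The diagonal blocks of $(\Phi')^a$ vanish. Its norm equals that of the mixed second derivative of $j_\tau$, and so is at most $L$. The increments of $-\zeta$ on $S$ are those of $\langle g,\cdot\rangle$ for a standard Gaussian vector $g$. Hence Proposition 2 gives a point $z=(x^*,y^*)\in S$ satisfying (5) on $S$, with probability at least
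$$\beta=1-2\lambda(w(X)+w(Y))-3L^2w(X)w(Y).$$
Write (5) at the points $(x,y^*)$ and $(x^*,y)$ and add. The two line integrals sum to $j_\tau(x,y^*)-j_\tau(x^*,y)$. Thus $\Gamma(z,\cdot)\ge-2\max_C|j_\tau-j|$ on $S$.

By Proposition 3, with probability at least $\beta$ there is $(x^*,y^*)\in X\times Y$ such that
$$\tilde J(x,y^*)-\tilde J(x^*,y)\ge\lambda\left(\|x-x^*\|^2+\|y-y^*\|^2\right)$$
for all $(x,y)\in X\times Y$. Taking $y=y^*$ and then $x=x^*$, we see that this is a strict saddle point. It remains to let $\lambda\to0^+$. △

**REMARK 1.** - The estimate is optimal up to the factor $3$, in every pair of dimensions. Take $X=\{0,1\}^m$ and $Y=\{0,1\}^n$, so that $w(X)=m/\sqrt{2\pi}$ and $w(Y)=n/\sqrt{2\pi}$. On either cube, let $p$ be the distance from the set of vertices with even coordinate sum, and set $J(x,y)=Lp(x)p(y)$. Then $(a_2)$ holds. Put
$$a=\min_{X\cap\{p=1\}}\xi-\min_{X\cap\{p=0\}}\xi,\qquad b=\max_{Y\cap\{p=1\}}\eta-\max_{Y\cap\{p=0\}}\eta.$$
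If $a,b\in\,]-L,0[$, each minimizer of $\tilde J(\cdot,y)$ has the parity opposite to that of $y$, while each maximizer of $\tilde J(x,\cdot)$ has the parity of $x$. So there is no saddle point.

The variable $a$ is symmetric, and $|a|$ is the least of the absolute values of $m$ independent standard Gaussian variables. The same holds for $b$, with $n$ in place of $m$. Hence the above event has probability $(1+o(1))L^2w(X)w(Y)$ as $L\to0^+$.

**REMARK 2.** - The classical minimax theorems require some form of convexity or connectedness (see [7], [15]), and Theorem 1 of [16] requires a ball and concavity in $y$. Our theorem applies to arbitrary compact sets in finite dimension, including discrete ones. It does not contain the result of [16], which is deterministic and allows a non-compact ball.

Randomness enters differently in earlier results on games. Goldman [9] computed the probability of a saddle point for a matrix with independent, identically distributed entries. In Harsanyi's purification theorem [10], each player observes only his own perturbation, whereas here the saddle point is one of the realized function. Gaussian perturbations of non-monotone variational inequalities on the ball are used for computational purposes in [2].

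**REMARK 3.** - Rescaling $X$ and $Y$ shows that, for the perturbation $s\xi(x)+t\eta(y)$ with $s,t>0$, the exceptional probability is at most $3L^2w(X)w(Y)/(st)$. So the estimate depends only on the product of the two intensities.

For an infinite-dimensional example, take $X=Y=\{\mathbf 1_{[0,s]}:0\le s\le1\}\subset L^2(0,1)$, whose width is $\sqrt{2/\pi}$. If $W_1,W_2$ are independent Brownian motions, then $L\min\{s,t\}+W_1(s)+W_2(t)$ has a saddle point in $[0,1]^2$ with probability at least $1-6L^2/\pi$.

&nbsp;

The same propositions give a counterpart of Ky Fan's inequality ([8]) without convexity. We denote by $\operatorname{area}(x,y,z)$ the area of the triangle with vertices $x,y,z$.

**THEOREM 2.** - *Let $K$ be a GC-set in a Hilbert space $H$, let $\xi$ be a white noise on $H$, and let $f:\operatorname{conv}(K)\times\operatorname{conv}(K)\to\mathbf R$ satisfy the following conditions:*

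$(b_1)$ *$f(x_0,\cdot)$ is lower semicontinuous on $K$ for some $x_0\in K$;*

$(b_2)$ *there is $L\ge0$ such that, for all $x,y,z\in\operatorname{conv}(K)$,*
$$|f(x,y)+f(y,z)+f(z,x)|\le2L\operatorname{area}(x,y,z).$$

*Then, for each $\lambda\ge0$, with probability at least $1-2\lambda w(K)-L^2w(K)^2$ there exists $x^*\in K$ such that*
$$f(x^*,x)+\xi(x)-\xi(x^*)\ge\lambda\|x-x^*\|^2\quad\text{for all }x\in K.\tag{10}$$

PROOF. Applied to degenerate triangles, $(b_2)$ shows that $f$ is antisymmetric and additive along lines. Set $\varphi=f(x_0,\cdot)$ and
$$f_0(x,y)=f(x,y)+\varphi(x)-\varphi(y).$$
Then $f_0$ satisfies $(b_2)$. With $d=\operatorname{diam}K$, we have $|f_0(x,y)|\le Ld\|x-y\|$, and consequently
$$|f_0(x,y)-f_0(x,y')|\le2Ld\|y-y'\|.$$
By antisymmetry, $f_0$ is Lipschitzian in both variables.

Let $S\subseteq K$ be finite and non-empty. Identify its affine hull with $\mathbf R^n$, and take $C=\operatorname{conv}(S)$ and $\rho$ as in the proof of Theorem 1. For $0<\tau<1$, the function
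$$f_\tau(x,y)=\int f_0((1-\tau)x+\tau b,(1-\tau)y+\tau b)\rho(b)\,db$$
is defined for $x,y$ near $C$ and satisfies $(b_2)$. It converges to $f_0$ uniformly on $C\times C$ as $\tau\to0$.

We claim that $f_\tau=I_\Phi$ for a smooth field $\Phi$. For $v\in\mathbf R^n$ and $x$ in the interior of $C$, set $a_v(x)=\limsup_kkf_0(x,x+v/k)$. This is a bounded Borel function. Since $f_0$ is Lipschitzian and additive along lines, $f_0(x,x+tv)=\int_0^ta_v(x+sv)\,ds$. By Fubini's theorem,
$$f_\tau(x,x+tv)=\int_0^t\alpha_v(x+sv)\,ds,$$
where
$$\alpha_v(x)=(1-\tau)\int a_v((1-\tau)x+\tau b)\rho(b)\,db$$
is smooth in $x$. In particular, $\alpha_v(x)=\lim_{t\to0}f_\tau(x,x+tv)/t$ is homogeneous in $v$. Applying $(b_2)$ to $x$, $x+tv$, $x+tv+tv'$ and letting $t\to0$, we see that it is also additive in $v$. So $\alpha_v=\langle\Phi,v\rangle$ for a smooth $\Phi$, as claimed.

For orthonormal $v,v'$, the circulation of $\Phi$ around the triangle $x,x+tv,x+tv'$ is $t^2\langle\Phi'(x)^av,v'\rangle+o(t^2)$. Hence $(b_2)$ gives $\|\Phi'(x)^a\|\le L$. Apply Proposition 2 on $S$ for arbitrarily small $\tau$, and then Proposition 3 with $\zeta=\xi$ and $F(z,x)=f_0(z,x)-\lambda\|x-z\|^2$. △

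**REMARK 4.** - For $L=0$, Theorem 2 is an isolation estimate for the minimum of a Gaussian process with a drift. We claim no novelty for that case: see Beier and Vöcking [4] for discrete problems, and Ota [14] for sharp bounds on near-maximizers of Gaussian processes. The new case is $L>0$. There is then no function to minimize, and the existence of $x^*$ is itself in question.

Several ingredients of the proofs are classical. The construction of $\theta$ is Perron's method; for $\Phi=0$ it gives the convex envelope, viewed as the solution of an obstacle problem as in [13]. The translation of the sets $G_z$ is a Gaussian form of the Aleksandrov-Bakelman-Pucci argument. Jacobian minors of monotone maps are studied in [1]. The representation of $f_\tau$ is an elementary case of Wolfe's theorem on flat cochains ([17]).

&nbsp;

We give two applications of Theorem 2. The first is to games with any number of players, each of whom minimizes his cost.

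**THEOREM 3.** - *For $i=1,\dots,m$, let $X_i$ be a GC-set in a Hilbert space $H_i$, and let the $\xi_i$ be independent white noises on these spaces. Let $K=X_1\times\dots\times X_m$, and let $J_1,\dots,J_m$ be $C^2$ functions in a neighbourhood of $\operatorname{conv}(K)$. Assume that the block operator*
$$\left(\frac12\,\frac{\partial^2(J_i-J_k)}{\partial x_i\,\partial x_k}\right)_{i,k=1}^m$$
*has norm at most $L$ on $\operatorname{conv}(K)$. Then the game with strategy sets $X_i$ and costs $J_i(x)+\xi_i(x_i)$ has a strict Nash equilibrium in pure strategies with probability at least*
$$1-L^2\left(w(X_1)+\dots+w(X_m)\right)^2.$$

PROOF. The operator in the statement is the antisymmetric part of the derivative of $\Phi=(\nabla_{x_1}J_1,\dots,\nabla_{x_m}J_m)$. By Green's formula in the plane of each triangle, $f=I_\Phi$ satisfies $(b_2)$, and it clearly satisfies $(b_1)$. If $x$ and $x^*$ differ only in the $i$-th component, then $f(x^*,x)=J_i(x)-J_i(x^*)$. Apply Theorem 2 with $\xi(x)=\sum_i\xi_i(x_i)$, and let $\lambda\to0^+$. △

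**REMARK 5.** - The case $L=0$ is the criterion of Monderer and Shapley [12] for a potential game. Games close to potential ones ([5]) and games with weak interactions ([3]) are known to have *approximate* pure equilibria. Theorem 3 gives exact ones for the perturbed game.

&nbsp;

The second application concerns the variational inequality studied in [16].

**THEOREM 4.** - *Let $K$ be a GC-set in a Hilbert space $H$, let $\xi$ be a white noise on $H$, and let $\Phi:\operatorname{conv}(K)\to H$ be Lipschitzian with constant $\Lambda$. Then, with probability at least $1-\Lambda w(K)-\Lambda^2w(K)^2$, there is a unique $x^*\in K$ such that*
$$\max\{\langle\Phi(x^*),x^*-x\rangle,\langle\Phi(x),x^*-x\rangle\}+\xi(x^*)-\xi(x)<0$$
*for all $x\in K\setminus\{x^*\}$.*

PROOF. By Green's formula, the continuous function $f=I_\Phi$ satisfies $(b_2)$ with $L=\Lambda$. Moreover,
$$|I_\Phi(x^*,x)-\langle\Phi(y),x-x^*\rangle|\le\frac\Lambda2\|x-x^*\|^2\qquad\text{for }y\in\{x^*,x\}.\tag{11}$$
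So (10), for any $\lambda>\Lambda/2$, implies the required inequality. Letting $\lambda$ decrease to $\Lambda/2$ gives the estimate. If $\tilde x$ were a second solution, the number $\langle\Phi(x^*),x^*-\tilde x\rangle+\xi(x^*)-\xi(\tilde x)$ would be both negative and positive. △

**REMARK 6.** - The coefficient of $\Lambda w(K)$ cannot be lowered. For $K=\{0,1\}$ and $\Phi(x)=\Lambda x$, the conclusion fails exactly when $-\Lambda\le\xi(1)\le0$. This event has probability $(1+o(1))\Lambda w(K)$ as $\Lambda\to0^+$.

&nbsp;

We end with the form which Theorems 3 and 7 of [16] take, in finite dimension, when the ball is replaced by an arbitrary compact set.

**THEOREM 5.** - *Let $K\subset\mathbf R^n$ be non-empty and compact, and let $\Psi$ be a Lipschitzian map of a ball centered at $0$ into $\mathbf R^n$. Then, for almost every $v\in\mathbf R^n$, there is a measurable set $E_v\subset\,]0,+\infty[$ with*
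$$\operatorname{meas}(E_v\cap\,]0,s])=o(s^{3/2})\qquad(s\to0^+)$$
*and with the following property. Set $\Phi=v+\Psi$. For each sufficiently small $r>0$ outside $E_v$, there exist $x^*,u^*\in rK$ such that*
$$\max\{\langle\Phi(x^*),x^*-x\rangle,\langle\Phi(x),x^*-x\rangle\}<0\quad\text{for all }x\in rK\setminus\{x^*\},$$
$$\|\Phi(u^*)-u^*\|=\operatorname{dist}(\Phi(u^*),rK),$$
$$\|\Phi(x)-u^*\|<\|\Phi(x)-x\|\quad\text{for all }x\in rK\setminus\{u^*\}.$$

PROOF. Let $\Lambda$ be a Lipschitz constant of $\Psi$. Fix $\lambda>\Lambda/2$, and choose $r_0>0$ so that $r_0K$ lies in the domain of $\Psi$. For $r\le r_0$, consider (10) on $rK$ in the following two cases:
$$f=I_\Psi,\qquad\xi=\langle v,\cdot\rangle;$$
$$f(z,x)=\tfrac12(\|x\|^2-\|z\|^2)-I_\Psi(z,x),\qquad\xi=-\langle v,\cdot\rangle.$$
By (11), a solution $x^*$ of the first problem has the first property. Again by (11), a solution $u^*$ of the second problem satisfies
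$$\tfrac12(\|x\|^2-\|u^*\|^2)-\langle\Phi(y),x-u^*\rangle>0$$
for $x\in rK\setminus\{u^*\}$ and $y\in\{u^*,x\}$. This means $\|\Phi(y)-u^*\|<\|\Phi(y)-x\|$, which gives the other two properties.

By compactness, the pairs $(v,r)$ for which both problems are solvable form a closed subset of $\mathbf R^n\times\,]0,r_0]$. Let $E_v$ be the section of its complement at $v$. Since $w(rK)=rw(K)$, Theorem 2 provides a constant $c$ such that $\gamma(\{v:r\in E_v\})\le cr$ for all $r\le r_0$. Therefore
$$\int_{\mathbf R^n}\left(\int_{E_v}r^{-3/2}\,dr\right)d\gamma(v)\le c\int_0^{r_0}r^{-1/2}\,dr<+\infty.$$
The inner integral is thus finite for almost every $v$. For each such $v$,
$$\operatorname{meas}(E_v\cap\,]0,s])\le s^{3/2}\int_{E_v\cap\,]0,s]}r^{-3/2}\,dr=o(s^{3/2}).\qquad△$$

&nbsp;
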